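\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LK}{\ensuremath{\mathit{LK}}}
\newcommand{\LKb}{\ensuremath{\mathit{LK}_{\bot}}}
\newcommand{\MLK}{\ensuremath{\mathit{MLK}}}
\newcommand{\EF}{\ensuremath{\mathit{EF}}}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\vM}{\vdash_M}

\begin{document}

\title{Sequent Calculi for Minimal vs.\ Classical Entailment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare Olivetti's sequent calculus \MLK{} for minimal entailment with
classical \LK{} and with extended Frege (\EF). As a refutation system, \MLK{}
is p-equivalent to \LK{} with substitution of the single constant $\bot$. Our
main result translates \MLK-refutations of an encoded formula into
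\LK-refutations of the original. It shows that if \MLK{} is polynomially
bounded, then every unsatisfiable formula $\phi$ with $n$ atoms has an
\LK-refutation of size $2^{O(\sqrt n)}|\phi|^{O(1)}$. It also shows that
\MLK{} and $\bot$-substitution lie strictly between \LK{} and \EF, unless
\LK{} simulates \EF{} up to a factor $2^{O(\sqrt n)}$.

These results hold relative to every oracle, by which we mean additional
connectives with axiom schemes. In that setting the square root is optimal:
relative to one oracle \MLK{} is polynomially bounded, while \LK{} has no
bound $2^{o(\sqrt n)}|\phi|^{O(1)}$. Relative to another, \LK, \MLK{} and
\EF{} are exponentially separated. All our separations are either conditional
or relativised.
\end{abstract}

\section{Introduction}

Minimal entailment evaluates a conclusion only in the minimal models of the
premises. It is the basic form of circumscription \cite{McC80}. Olivetti
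\cite{Oli92} gave a sequent calculus \MLK{} for it, and Beyersdorff and Chew
\cite{BC14a,BC14b} showed that \MLK{} p-simulates the tableau and sequent
systems that had been proposed as alternatives.

How strong is \MLK{} itself? In default and autoepistemic logic, proof lengths
in the credulous sequent calculi are closely tied to proof lengths in
Gentzen's \LK{} \cite{BMMTV11,Bey13}. The paper \cite{BC14a} ends by asking
whether \MLK{} and \LK{} are related in a similar way. The obvious attempt is
to view an unsatisfiable formula $\phi$ as a sequent $\phi\vM$ and to read its
\MLK-proofs classically. We will see that this cannot be done at polynomial
cost unless \LK{} simulates extended Frege (\EF).

The question turns out to be connected to an older one. Buss \cite{Bus95}
proved that Frege systems become as strong as \EF{} once the two constants
$\top$ and $\bot$ may be substituted for atoms; cf.\ also \cite{Bus22}. To our
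knowledge it has remained open whether the constant $\bot$ alone suffices. We
show that, on refutations, \MLK{} is p-equivalent to this one-constant system,
which we call \LKb{} (Theorem~\ref{thm:equiv}).

Our main contribution is a transfer of lower bounds from \LK{} to these two
systems, together with a proof that its cost is optimal among relativising
arguments. For a formula $\phi$ with $n$ atoms we define a substitution
instance $\phi^{(b)}$ of size at most $2^b|\phi|$. An \MLK-refutation of
$\phi^{(b)}$ of size $S$ yields an \LK-refutation of $\phi$ of size
$2^{\lceil n/b\rceil}S^{O(1)}$ (Theorem~\ref{thm:main}). Taking
$b\approx\sqrt n$ has two consequences.
\begin{itemize}
\item An \LK{} lower bound $2^{\omega(\sqrt n)}$ for formulae of polynomial
size gives a superpolynomial lower bound for \MLK-refutations.
\item If such formulae are moreover easy for \EF, then one constant does not
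suffice, and \MLK{} and \LKb{} lie strictly between \LK{} and \EF.
\end{itemize}

Without some assumption, separating any two of these systems would require a
superpolynomial lower bound for \LK, and we prove no such bound. We do obtain
unconditional results when the calculi are equipped with oracle connectives
and axiom schemes, a setting in which all our simulations remain valid. One
oracle separates \LK, \MLK{} and \EF{} exponentially
(Theorem~\ref{thm:oracle1}). A second makes \MLK{} polynomially bounded on all
true sequents, while \LK{} has no bound $2^{o(\sqrt n)}|\phi|^{O(1)}$
(Theorem~\ref{thm:oracle2}). For relativising arguments this answers the
question of \cite{BC14a}: polynomial boundedness does not pass from \MLK{} to
\LK, and the loss is exactly a factor $2^{\Theta(\sqrt n)}$.

The reason behind these results is that \MLK{} can switch off the true atoms
of a hypothetical model one after another. Each true atom thus provides a bit
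of write-once memory, which can replace an extension atom. Our encoding takes
most of this memory away: it represents $n$ bits by $n/b$ true atoms, so \LK{}
can afford to follow every way of switching them off. The optimality proof is
more involved, because the oracle must also supply short proofs for sequents
that mention the oracle. We construct exponentially many descending paths in
the Boolean cube and steer their endpoints away from everything that a given
\LK-proof inspects.

Several ingredients have precedents. Lemma~\ref{lem:D} is a proof-theoretic
form of Adams' quasi-conjunction of conditionals \cite{Ada75}. The padding in
Lemma~\ref{lem:EF} adapts \cite{Bus95}, and Buss and Thapen \cite{BT21} found
a similar effect for blocked clauses without new variables. Ko{\l}odziejczyk
and Thapen \cite{KT24} determined the strength of a lexicographic minimality
rule. Our encoding is the `$k\log n$ trick' of parameterised complexity
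\cite{ADF95}. Oracle connectives were studied in \cite{BG98,Coo12}, iterated
functions are a known way to separate relativised classes \cite{ACN12}, and
hidden paths are a classical tool against local search \cite{Ald83}.

Sections~\ref{sec:prelim} and~\ref{sec:systems} fix notation and describe the
calculi. Section~\ref{sec:equiv} relates \MLK{} to substitution and extension,
Section~\ref{sec:main} contains the translation into \LK, and
Section~\ref{sec:sep} constructs the two oracles. We end with open problems.

\section{Preliminaries}\label{sec:prelim}

Formulae are built from atoms with $\bot,\top,\neg,\vee,\wedge,\rightarrow$,
and $\leftrightarrow$ is an abbreviation. The size $|\phi|$ counts occurrences
of atoms, constants and connectives, and $\VAR(\phi)$ is the set of atoms of
$\phi$. We write $\phi\sigma$ for the result of a substitution $\sigma$, and
$\phi[p/\psi]$ if only $p$ is replaced. For a finite set $V$ of atoms let
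\[
\partial_V\phi=\bigvee_{p\in V}\bigl(p\wedge\phi[p/\bot]\bigr).
\]
This says that $\phi$ holds after some true atom of $V$ has been switched off.
Logarithms are to base~2.

\paragraph{Minimal Entailment.}
An assignment is identified with its set of true atoms. A model of $\Gamma$ is
\emph{minimal} if none of its proper subsets is a model of $\Gamma$. The
sequent $\Gamma\vM\Delta$ is \emph{true} if every minimal model of $\Gamma$
satisfies $\bigvee\Delta$. In particular, $\phi\vM$ (with empty succedent) is
true exactly when $\phi$ is unsatisfiable.

\paragraph{Proof Complexity.}
We use propositional \LK{} with cut, as in \cite{BC14a}. It is p-equivalent to
Frege systems \cite{CR79}. The sides of a sequent are sets, proofs are
dag-like, and the size of a proof is its number of symbols.

A \emph{refutation} of $\phi$ is a proof of $\phi\vdash$, or of $\phi\vM$ in
the case of \MLK. We write $s_P(\phi)$ for the least size of a refutation of
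$\phi$ in the system $P$. \emph{All simulations in this paper concern
refutations.} Thus $P$ \emph{simulates} $P'$ if
$s_P(\phi)\le s_{P'}(\phi)^{O(1)}$, and it \emph{p-simulates} $P'$ if
refutations can be translated in polynomial time. A system is
\emph{polynomially bounded} if all true sequents have proofs of polynomial
size. We call a proof \emph{short} if it can be constructed in time polynomial
in the data at hand.

\begin{lemma}\label{lem:basic}
The following sequents have short \LK-proofs.
\begin{enumerate}
\item[(a)] $\{\sigma(p)\leftrightarrow\tau(p)\mid p\in\VAR(\phi)\},\
\phi\sigma\vdash\phi\tau$, for substitutions $\sigma,\tau$.
\item[(b)] $\phi\vdash\phi[p/\bot]$, if $p$ has no positive occurrence in
$\phi$.
\item[(c)] The sequents $\vdash\Th_0$ and $\Th_{|V|+1}\vdash$, and
$p,\Th_j[p/\bot]\vdash\Th_{j+1}$ for $p\in V$ and $j\le|V|$. Here $\Th_j$ is
a suitable polynomial-size formula stating that at least $j$ atoms of $V$ are
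true.
\end{enumerate}
\end{lemma}

Items (a) and (b) are standard inductions on $\phi$. For (c) we use the
counting formulae of Buss \cite{Bus87}. They give thresholds $\Th^i_j$ of
$p_1,\dots,p_i$ with short proofs of $\Th^i_0$, of $\neg\Th^0_{j+1}$ and of
$\Th^{i+1}_{j+1}\leftrightarrow\Th^i_{j+1}\vee(p_{i+1}\wedge\Th^i_j)$. Item (c)
follows by induction on $i$.

\section{Olivetti's sequent calculus and extensions of \LK}
\label{sec:systems}

The calculus \MLK{} derives classical sequents by the rules of \LK, and
sequents $\Gamma\vM\Delta$ by the rules of Figure~\ref{fig:MLK}. It is sound
and complete \cite{Oli92}.\footnote{In \cite{BC14a} the rule $(\bullet\vM)$ is
displayed with a set in place of $A$, but applied only to single formulae.
This reading is needed for soundness, since a succedent is a disjunction and
an antecedent is a conjunction.}

\begin{figure}[ht]
\[
\frac{}{\Gamma\vM\neg p}\,(\vM)\quad
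\text{if $p$ has no positive occurrence in $\Gamma$}
\qquad
\frac{\Gamma\vdash\Delta}{\Gamma\vM\Delta}\,(\vdash\vM)
\]
\[
\frac{\Gamma\vM\Sigma,A\qquad A,\Gamma\vM\Lambda}{\Gamma\vM\Sigma,\Lambda}
\,(\text{M-cut})
\qquad
\frac{\Gamma\vM A\qquad\Gamma\vM\Delta}{\Gamma,A\vM\Delta}\,(\bullet\vM)
\]
\[
\frac{\Gamma\vM\Sigma,A\qquad\Gamma\vM\Sigma,B}{\Gamma\vM\Sigma,A\wedge B}
\,(\vM\wedge)
\qquad
\frac{A,\Gamma\vM\Sigma\qquad B,\Gamma\vM\Sigma}{A\vee B,\Gamma\vM\Sigma}
\,(\vee\vM)
\]
\[
\frac{\Gamma\vM\Sigma,A_i}{\Gamma\vM\Sigma,A_1\vee A_2}\,(\vM\vee)
\qquad
\frac{A,\Gamma\vM\Sigma}{\Gamma\vM\Sigma,\neg A}\,(\vM\neg)
\qquad
\frac{A,\Gamma\vM\Sigma,B}{\Gamma\vM\Sigma,A\rightarrow B}\,(\vM\rightarrow)
\]
\caption{The non-classical rules of \MLK}\label{fig:MLK}
\end{figure}

The system \LKb{} is \LK{} with the \emph{$\bot$-substitution rule}: from a
sequent $L$ infer $L[p/\bot]$. An \emph{\EF-refutation} of $\phi$ is an
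\LK-proof of
\[
\phi,\ e_1\leftrightarrow\theta_1,\ \dots,\ e_m\leftrightarrow\theta_m\ \vdash
\]
where the \emph{extension atoms} $e_i$ are distinct and $e_i$ does not occur
in $\phi,\theta_1,\dots,\theta_i$.

\begin{definition}
An \emph{oracle} consists of a set of new connectives, an \emph{intended
interpretation} of each as a Boolean function, and a set of \emph{axioms},
which are classical sequents valid under this interpretation. Relative to the
oracle, each calculus may use as initial sequents all substitution instances
of the axioms, and all extensionality sequents
\[
A_1\leftrightarrow B_1,\dots,A_r\leftrightarrow B_r,\ R(A_1,\dots,A_r)\vdash
R(B_1,\dots,B_r)
\]
for new connectives $R$. An occurrence of an atom below a new connective
counts as both positive and negative.
\end{definition}

Truth of sequents refers to the intended interpretation. Recognising axioms is
left to the oracle and need not be feasible. Lemma~\ref{lem:basic} remains
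true, with extensionality used in (a), and \LK-proofs remain closed under
substitution. As no other properties of the language and the initial sequents
will be used, \emph{all results of Sections~\ref{sec:equiv}
and~\ref{sec:main} hold both without an oracle and relative to every oracle.}

\section{Simulations between \MLK, \LKb{} and \EF}\label{sec:equiv}

We prepare the equivalence of \MLK{} and \LKb{} with one lemma for each
direction. From now on we use $(\vdash\vM)$ without mention.

\begin{lemma}\label{lem:closure}
From $\alpha\vM$ there are short \MLK-derivations of
\begin{enumerate}
\item[(a)] $\Gamma\vM$, given an \LK-proof of $\Gamma\vdash\alpha$;
\item[(b)] $\alpha[p/\bot]\vM$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose we have $\Theta\vM$ with $\alpha\in\Theta$, and let $\beta$ be any
formula. The sequent $\Theta\vM\beta,\alpha$ is classical, and an M-cut on
$\alpha$ gives $\Theta\vM\beta$. Now $(\bullet\vM)$ yields $\Theta,\beta\vM$.
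By repetition we obtain $\alpha,\Gamma\vM$, and an M-cut with
$\Gamma\vM\alpha$ removes $\alpha$.

(b) Let $\beta=\alpha[p/\bot]$. Lemma~\ref{lem:basic}(a) gives
$\beta,\neg p\vdash\alpha$, so (a) gives $\beta,\neg p\vM$. Since $p$ does not
occur in $\beta$, the sequent $\beta\vM\neg p$ is an axiom. We finish with an
M-cut.
\end{proof}

\begin{lemma}\label{lem:D}
From an \MLK-refutation $\pi$ of $\phi$ we can construct in polynomial time a
formula $D$ and \LK-proofs of $\phi\vdash D$ and $D\vdash\partial_VD$, where
$V$ is the set of atoms of $\pi$.
\end{lemma}
\begin{proof}
Delete all lines on which the last line does not depend. Let $u$ range over
the remaining lines of the form $\Gamma_u\vM\Delta_u$, and put
$\gamma_u=\bigwedge\Gamma_u$ and $D=\bigvee_u\gamma_u$. Then $\phi$ is a
disjunct of $D$, which gives $\phi\vdash D$. Let $N$ consist of the formulae
$\gamma_v\rightarrow\neg p_v$ for the axioms $\Gamma_v\vM\neg p_v$ of $\pi$.

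We first derive
\begin{equation}\label{eq:forward}
N,\Gamma_u\vdash\Delta_u
\end{equation}
for all $u$, in the order of $\pi$. For axioms this is immediate from $N$. For
$(\vdash\vM)$ we weaken the premise, whose \LK-proof is part of $\pi$. The
rule $(\bullet\vM)$ becomes a weakening of its second premise. Every other
rule becomes, up to weakening, the corresponding rule of \LK.

Next we work backwards through $\pi$.

\textbf{Induction Hypothesis} (on the distance of $u$ from the last line): We
can derive $N,\Gamma_u\vdash$.

\textbf{Base Case} ($u$ is the last line): This is (\ref{eq:forward}).

\textbf{Inductive Step:} Let $v$ be a premise of $u$. If
$\Gamma_u\subseteq\Gamma_v$, we weaken. This covers all rules except two. For
$(\vee\vM)$, the only formula of $\Gamma_u$ that can be missing from
$\Gamma_v$ is $A\vee B$, and $\Gamma_v$ contains $A$ or $B$. For
$(\bullet\vM)$, the only one is $A$, and $N,\Gamma_v\vdash A$ is
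(\ref{eq:forward}) for the first premise. In both cases a cut gives
$N,\Gamma_v\vdash$.

Together these sequents give $N,D\vdash$, and hence
$D\vdash\{\gamma_v\wedge p_v\mid v\text{ an axiom}\}$. By
Lemma~\ref{lem:basic}(b) we have $\gamma_v\vdash\gamma_v[p_v/\bot]$, and the
right-hand side is a disjunct of $D[p_v/\bot]$. So $D\vdash\partial_VD$.
\end{proof}

For a classical sequent $L=(\Gamma\vdash\Delta)$ let
$\chi(L)=\bigwedge\Gamma\wedge\neg\bigvee\Delta$, which says that $L$ is
false. If $L$ is initial, then $\chi(L)\vdash$ has a short \LK-proof. If $L$
follows by a rule of \LK{} from $L_1,L_2$ (possibly equal), then so has
\begin{equation}\label{eq:chi}
\chi(L)\vdash\chi(L_1)\vee\chi(L_2).
\end{equation}
Indeed, the premises become provable when $\chi(L_1),\chi(L_2)$ are added to
their succedents, and we can repeat the inference. Finally, $\chi(L[p/\bot])$
and $\chi(L)[p/\bot]$ differ only in order and repetitions, so their
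equivalence has a short proof.

\begin{theorem}\label{thm:equiv}
As refutation systems, \MLK{} and \LKb{} are p-equivalent.
\end{theorem}
\begin{proof}
Given an \LKb-refutation of $\phi$, we derive $\chi(L)\vM$ for each of its
lines $L$. Initial sequents are classical. For a rule of \LK{} we use
$(\vee\vM)$, (\ref{eq:chi}) and Lemma~\ref{lem:closure}(a). For a substitution
we use both parts of Lemma~\ref{lem:closure}. The last line $L$ satisfies
$\phi\vdash\chi(L)$, so we obtain $\phi\vM$.

Conversely, given an \MLK-refutation, take $D$ and $V$ from
Lemma~\ref{lem:D}. We derive $D\vdash\Th_j$ in \LKb{} for $j=0,\dots,|V|+1$.
The case $j=0$ is Lemma~\ref{lem:basic}(c). From $D\vdash\Th_j$, substitution
gives $D[p/\bot]\vdash\Th_j[p/\bot]$ for each $p\in V$. By
Lemma~\ref{lem:basic}(c) we get $\partial_VD\vdash\Th_{j+1}$, and a cut gives
$D\vdash\Th_{j+1}$. At $j=|V|+1$ we conclude $D\vdash$ and thus $\phi\vdash$.
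\end{proof}

The first item of the next lemma is a special case of the simulation of
substitution by extension \cite{KP89}. We include the argument to show that it
relativises.

\begin{lemma}\label{lem:EF}
\begin{enumerate}
\item[(a)] \EF{} p-simulates \LKb.
\item[(b)] An \EF-refutation of $\phi$ with extension atoms $e_1,\dots,e_m$
yields a short \LKb-refutation of $\phi\wedge e_1\wedge\dots\wedge e_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $L_1,\dots,L_\ell$ be an \LKb-refutation of $\phi$, and put
$F_i=\bigvee_{j\le i}\chi(L_j)$. Then $\phi\vdash F_\ell$ and $F_0=\bot$. If
$L_i$ is initial or follows by a rule of \LK, then $F_i\vdash F_{i-1}$ has a
short proof. If $L_i$ follows by substitution for $p$, we have
$F_i\vdash F_{i-1},F_{i-1}[p/\bot]$. A case distinction on $F_{i-1}$ and
Lemma~\ref{lem:basic}(a) then give
\[
F_i,\ p'\leftrightarrow(p\wedge F_{i-1})\ \vdash\ F_{i-1}[p/p']
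\]
for a new atom $p'$. We chain these sequents for $i=\ell,\dots,1$. At each
substitution step we take $p'$ as an extension atom and rename $p$ to $p'$ in
the sequents still to be used.

(b) Write $E_i$ for $e_i\leftrightarrow\theta_i$, and let $K_i$ be the sequent
$\phi,E_1,\dots,E_i,e_{i+1},\dots,e_m\vdash$. We are given $K_m$ and need
$K_0$. As $e_i,\theta_i\vdash E_i$, the sequent $K_i$ yields $K_{i-1}$ with
$\theta_i$ added on the left. Substituting $\bot$ for $e_i$ in $K_i$ changes
only $E_i$, which becomes $\bot\leftrightarrow\theta_i$. This yields $K_{i-1}$
with $\theta_i$ added on the right. A cut gives $K_{i-1}$.
\end{proof}

\begin{theorem}\label{thm:collapse}
On refutations, \LK{} simulates \MLK{} if and only if \LK{} simulates \EF.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:equiv} we may replace \MLK{} by \LKb. One direction is
then Lemma~\ref{lem:EF}(a). For the other, apply Lemma~\ref{lem:EF}(b),
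translate the result into \LK, and substitute $\top$ for the atoms $e_i$
throughout the \LK-proof.
\end{proof}

With a rule for substituting $\top$, the padding in Lemma~\ref{lem:EF}(b)
could be removed inside the calculus. So Buss's theorem that two constants
simulate \EF{} also holds relative to every oracle.

\section{Simulating \MLK{} by \LK{} on encoded formulae}\label{sec:main}

Lemma~\ref{lem:EF} shows that true atoms are a resource for \MLK. We now
rewrite a formula so that few of them are available.

\begin{definition}
Let $\phi$ have $n\ge1$ atoms and let $b\ge1$. Split the atoms into
$k=\lceil n/b\rceil$ non-empty blocks $B_1,\dots,B_k$ of size at most $b$. For
each $j$ and each $a\subseteq B_j$ take a new atom $y_{j,a}$. The
\emph{block encoding} $\phi^{(b)}$ results from $\phi$ by replacing each
$x\in B_j$ with $\bigvee\{y_{j,a}\mid x\in a\subseteq B_j\}$.
\end{definition}

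This is a substitution instance of $\phi$. Hence it is unsatisfiable if $\phi$
is, and
\begin{equation}\label{eq:enc}
|\phi^{(b)}|\le2^b|\phi|,\qquad s_{\EF}(\phi^{(b)})\le2^b\,s_{\EF}(\phi).
\end{equation}

Let $[B_j=a]$ be the conjunction of literals which says that $a$ is the set of
true atoms in $B_j$. For $T\subseteq\{1,\dots,k\}$ let $\sigma_T$ be the
substitution that maps $y_{j,a}$ to $[B_j=a]$ if $j\in T$, and maps every
other atom to $\bot$. The point is that at most one atom per block is true
under $\sigma_T$. Switching off an atom therefore either does nothing or
switches off its entire block.

\begin{lemma}\label{lem:subsets}
There is a polynomial $q$ such that for every \LKb-proof $\pi$ there is an
\LK-proof of size at most $2^kq(|\pi|+\max_j|B_j|)$ which contains $L\sigma_T$
for all lines $L$ of $\pi$ and all $T\subseteq\{1,\dots,k\}$.
\end{lemma}
\begin{proof}
\textbf{Induction Hypothesis} (on the position of $L$ in $\pi$): For every
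$T$, the sequent $L\sigma_T$ can be derived at polynomial cost from the
sequents obtained for earlier lines.

\textbf{Base Case} ($L$ is initial): Then $L\sigma_T$ is initial.

\textbf{Inductive Step:} If $L$ follows by a rule of \LK, we apply $\sigma_T$
to the inference. So assume that $L=K[p/\bot]$ for an earlier line $K$. Then
$L\sigma_T=K\tau$, where $\tau$ maps $p$ to $\bot$ and otherwise agrees with
$\sigma_T$.

\emph{Case 1.} $\sigma_T(p)=\bot$. Then $K\tau=K\sigma_T$ is already
available.

\emph{Case 2.} $p=y_{j,a}$ with $j\in T$. Let $\varepsilon=[B_j=a]$. For every
atom $p'$ of $K$ there are short proofs of
\[
\neg\varepsilon\vdash\tau(p')\leftrightarrow\sigma_T(p')
\qquad\text{and}\qquad
\varepsilon\vdash\tau(p')\leftrightarrow\sigma_{T\setminus\{j\}}(p').
\]
In the first sequent the two sides are identical unless $p'=p$, when they are
$\bot$ and $\varepsilon$. In the second they are identical unless
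$p'=y_{j,a'}$ with $a'\ne a$. They are then $[B_j=a']$ and $\bot$, and
$[B_j=a']$ contains the complement of a literal of $\varepsilon$.

By Lemma~\ref{lem:basic}(a), the sequent $K\sigma_T$ now yields $K\tau$ with
$\neg\varepsilon$ added on the left. In the same way
$K\sigma_{T\setminus\{j\}}$ yields $K\tau$ with $\varepsilon$ added on the
left. Introducing a negation and cutting gives $K\tau$.

There are at most $2^k|\pi|$ pairs $(L,T)$, which proves the size bound.
\end{proof}

\begin{theorem}\label{thm:main}
There is a constant $c$ such that for every unsatisfiable $\phi$ with $n\ge1$
atoms and every $b\ge1$,
\[
s_{\LK}(\phi)\ \le\ 2^{\lceil n/b\rceil}\cdot s_{\MLK}(\phi^{(b)})^c .
\]
The same holds with \LKb{} in place of \MLK.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:equiv} it suffices to consider an \LKb-refutation $\pi$ of
$\phi^{(b)}$. Note that $2^{|B_j|}\le|\phi^{(b)}|+1\le|\pi|$ for all $j$.
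Lemma~\ref{lem:subsets} with $T=\{1,\dots,k\}$ gives an \LK-refutation of
$\phi^{(b)}\sigma_T$ of size $2^k|\pi|^{O(1)}$. This formula is $\phi$ with
each $x\in B_j$ replaced by $\bigvee_{a\ni x}[B_j=a]$. The equivalence of $x$
and this disjunction has a truth-table proof of size $2^{O(|B_j|)}$. So
Lemma~\ref{lem:basic}(a) gives $\phi\vdash\phi^{(b)}\sigma_T$ in size
$|\pi|^{O(1)}$, and a cut completes the refutation.
\end{proof}

\begin{theorem}\label{thm:sqrt}
Let $\phi$ range over unsatisfiable formulae, and let $n$ be the number of
atoms of $\phi$.
\begin{enumerate}
\item[(a)] If \MLK{} is polynomially bounded, even just on refutations, then
$s_{\LK}(\phi)\le2^{O(\sqrt n)}|\phi|^{O(1)}$.
\item[(b)] If \MLK{} or \LKb{} simulates \EF, then
$s_{\LK}(\phi)\le2^{O(\sqrt n)}s_{\EF}(\phi)^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Formulae without atoms are refuted by evaluation (relative to an oracle, add a
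dummy atom instead). Otherwise use Theorem~\ref{thm:main} and (\ref{eq:enc})
with $b=\lceil\sqrt n\,\rceil$.
\end{proof}

\begin{theorem}\label{thm:strict}
Assume that there is no constant $c$ with
$s_{\LK}(\phi)\le2^{c\sqrt n}s_{\EF}(\phi)^c$ for all unsatisfiable $\phi$,
where $n$ is the number of atoms of $\phi$. Then, as refutation systems,
\MLK{} and \LKb{} are strictly stronger than \LK{} and strictly weaker than
\EF.
\end{theorem}
\begin{proof}
Both systems contain \LK, and \EF{} simulates them by
Theorem~\ref{thm:equiv} and Lemma~\ref{lem:EF}(a). Under the assumption \LK{}
does not simulate \EF, so by Theorem~\ref{thm:collapse} it simulates neither
of them. By Theorem~\ref{thm:sqrt}(b) they do not simulate \EF.
\end{proof}

The assumption holds, for example, if some formulae with $n$ atoms and
\EF-refutations of size $n^{O(1)}$ need size $2^{\omega(\sqrt n)}$ in \LK. It
strengthens the usual conjecture that \LK{} does not simulate \EF.
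Subexponential Frege refutations of CNFs have recently been announced
\cite{US26}, but we know of no result that contradicts the assumption.

\section{Separating \LK, \MLK{} and \EF{} relative to oracles}\label{sec:sep}

Both lower bounds in this section follow the same plan. Given a small
\LK-refutation $\pi$ of $\phi$, we find an assignment and a new interpretation
$J$ of the oracle connectives that make $\phi$ and all axiom instances in
$\pi$ true. This is a contradiction, because all other initial sequents are
true under every interpretation and the rules of \LK{} preserve truth. Atoms
outside $\phi$ will always be assigned false.

The arguments of most of our connectives are divided into tuples of equal
length, called \emph{copies}. A \emph{gate} is a subformula in $\pi$ with such
a connective at its head. For each gate we fix a copy of least total size. The
value of this copy is the \emph{query} of the gate.

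\subsection{An oracle for which one constant does not suffice}

For every $n\ge1$ take separate connectives $G_{i,j}$, $0\le i,j\le n$, whose
arguments are two copies of length $n$. All are intended to be constantly
false. For $x=x_1,\dots,x_n$ write $A_i(x)=G_{i,0}(x,x)$ and
$f_i(x)=(G_{i,1}(x,x),\dots,G_{i,n}(x,x))$. The axioms are
\[
A_i(x)\vdash A_{i+1}(f_i(x))\quad(i<n),\qquad A_n(x)\vdash,\qquad
G_{i,j}(c)\vdash,
\]
where $c$ ranges over tuples of constants. Axioms of the last kind only serve
to make the calculi complete.

\begin{lemma}\label{lem:iter}
Relative to this oracle, $s_{\EF}(A_0(x))=n^{O(1)}$ and
$s_{\LK}(A_0(x))\ge2^n$.
\end{lemma}
\begin{proof}
In \EF{} we put $x^0=x$, introduce tuples of extension atoms $x^{i+1}$ for
$f_i(x^i)$, and derive $A_i(x^i)$ for $i=1,\dots,n$ in turn.

Let $\pi$ be an \LK-refutation of size less than $2^n$. We choose
$a_0,\dots,a_n\in\{0,1\}^n$, set $a_{n+1}=0^n$, and assign $a_0$ to $x$. Under
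$J$ the connectives $G_{i,0},\dots,G_{i,n}$ take the values $(1,a_{i+1})$ at
$(a_i,a_i)$ and are false elsewhere. Connectives for other values of $n$ are
unchanged. Call a gate with head $G_{i,j}$ an $i$-gate.

Choose $a_0$ different from the queries of all $0$-gates with constant
arguments. For $i\ge1$, compute the queries of all $i$-gates provisionally,
treating every $i'$-gate with $i'\ge i-1$ as false. This needs only
$a_0,\dots,a_{i-1}$. Choose $a_i$ different from these fewer than $2^n$
values.

We claim, by induction on size, that every $i$-gate of size less than
$2^{i+1}$ is false under $J$. For $i=0$ there is no such gate. For $i\ge1$ its
smaller copy has size less than $2^i$, so all $i'$-gates in that copy with
$i'\ge i-1$ are false. The provisional query is therefore correct. It differs
from $a_i$, which proves the claim.

In particular all $n$-gates are false, and so are all gates with constant
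arguments. Axioms of the first kind hold under $J$ for all argument values.
Yet $A_0(x)$ is true, a contradiction.
\end{proof}

\begin{theorem}\label{thm:oracle1}
There is an oracle relative to which the following hold for suitable
unsatisfiable formulae $\phi_n,\psi_n$ of size $n^{O(1)}$.
\begin{enumerate}
\item[(a)] $\phi_n$ has polynomial-size refutations in \MLK{} and \LKb, but
needs size $2^{\Omega(n)}$ in \LK.
\item[(b)] $\psi_n$ has polynomial-size refutations in \EF, but needs size
$2^{\Omega(n)}$ in \MLK{} and \LKb.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), pad $A_0(x)$ as in Lemma~\ref{lem:EF}(b). The lower bound follows
from Lemma~\ref{lem:iter} after substituting $\top$ for the padding atoms. For
(b), take $\psi_n=A_0(x)^{(2)}$ and use Lemma~\ref{lem:iter}, (\ref{eq:enc})
and Theorem~\ref{thm:main}.
\end{proof}

\subsection{An oracle for which the square root is optimal}

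The second oracle supplies a short \MLK-proof for every true sequent,
including those that contain its own connectives.

\begin{definition}\label{def:oracle}
For every $s\ge2$ there is an $s$-ary connective $P_s$, intended to be
constantly false. Further connectives are defined by induction on $t$.

Let $Q=(\Gamma\vM\Delta)$ be a true sequent in the language defined so far,
where $\gamma=\bigwedge\Gamma$ and $\delta=\bigvee\Delta$ satisfy
$|\gamma|+|\delta|=t$. Write $t_Q=t$. Let $y=y_1,\dots,y_m$ list the atoms of
$Q$, or one dummy atom if there are none. We call the subsets of $y$
\emph{points}, and let $I_Q$ be the set of points that contain a model of
$\gamma$.

Add a connective $R_Q$ whose arguments are $t^2$ copies of length $m$. It is
intended to be true if and only if all copies are equal to the same point of
$I_Q$. With $D_Q=R_Q(y,\dots,y)$, add the axioms
\begin{equation}\label{eq:ax}
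\gamma\vdash D_Q
\qquad\text{and}\qquad
D_Q\vdash\gamma\wedge\delta,\ \partial_yD_Q .
\end{equation}
\end{definition}

We have $t\ge2$ and $t\ge m$. If $R_{Q'}$ occurs in $Q$, then
$t_Q\ge t_{Q'}^2>t_{Q'}$, so the induction reaches every true sequent of the
final language. The first axiom is clearly valid. The second is valid because
a point of $I_Q$ that falsifies $\partial_yD_Q$ is a minimal model of
$\gamma$, and $Q$ is true.

\begin{lemma}\label{lem:upper}
Relative to this oracle, \MLK{} is polynomially bounded.
\end{lemma}
\begin{proof}
Let $Q$ be true and write $D=D_Q$. For $p\in y$ let $B=D[p/\bot]$. We have the
axiom $B\vM\neg p$, and $B,\neg p\vdash D$ by Lemma~\ref{lem:basic}(a). An
M-cut gives $B\vM D$. Then $(\bullet\vM)$ gives $B,D\vM\neg p$, and
$(\vM\rightarrow)$ gives $D\vM B\rightarrow\neg p$. By $(\vM\wedge)$ we obtain
$D\vM\nu$ for $\nu=\bigwedge_{p\in y}(D[p/\bot]\rightarrow\neg p)$. The second
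axiom in (\ref{eq:ax}) yields $D,\nu\vdash\gamma\wedge\delta$, so
$D\vM\gamma\wedge\delta$ by an M-cut.

Suppose we have $D,\Gamma'\vM\gamma\wedge\delta$, and let $\alpha\in\Gamma$.
An M-cut with a classical sequent gives $D,\Gamma'\vM\alpha$, and
$(\bullet\vM)$ adds $\alpha$ to the antecedent. In this way we reach
$D,\Gamma\vM\gamma\wedge\delta$. Two M-cuts, with $\Gamma\vdash D$ and with
$\gamma\wedge\delta,\Gamma\vdash\Delta$, give $Q$. The size is polynomial in
$t_Q$.
\end{proof}

For $2\le n\le s$ let $\phi_{n,s}=P_s(x_1,\dots,x_n,\bot,\dots,\bot)$. This is
an unsatisfiable formula with $n$ atoms and size $s+1$. For the next three
lemmas we fix an \LK-refutation $\pi$ of $\phi_{n,s}$ of size $S$, and put
$\lambda=\lceil\log S\rceil$. We only consider sequents $Q$ with $t_Q^2\le S$.
These include all $Q$ for which $R_Q$ occurs in $\pi$, or in another such
sequent. Put
\[
r_Q=\lfloor\lambda/\log t_Q\rfloor,\qquad h_Q=2\lambda r_Q .
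\]

We will assign some $a\in\{0,1\}^n$ to $x$ and make $P_s$ true at
$(a,0,\dots,0)$. This may violate the axioms (\ref{eq:ax}) at some points. We
repair them by making $R_Q$ true along descending paths of length $h_Q$, which
may in turn affect larger sequents. The next definition bounds in advance
where these effects can occur.

\begin{definition}
For $a\in\{0,1\}^n$ we define sets of points $W_Q(a)$ and
$W_Q^{\downarrow}(a)$ by induction on $t_Q$. The only \emph{critical} tuple of
$P_s$ is $(a,0,\dots,0)$, and $P_{s'}$ has none for $s'\ne s$. The critical
tuples of $R_Q$ are the tuples $(z,\dots,z)$ with $z\in W_Q^{\downarrow}(a)$.
\begin{itemize}
\item $z\in W_Q(a)$ if, when $\gamma$ and $\delta$ are evaluated at $z$ under
the intended interpretation, some occurrence of a new connective receives one
of its critical tuples.
\item $W_Q^{\downarrow}(a)$ consists of the points obtained from a point of
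$W_Q(a)$ by removing at most $h_Q$ atoms.
\end{itemize}
\end{definition}

Induction on subformulae shows the following.
\begin{quote}
$(\ast)$ If $J$ differs from the intended interpretation only at critical
tuples and $z\notin W_Q(a)$, then $\gamma$ and $\delta$ have their intended
values at $z$ under $J$.
\end{quote}

We first choose $a$ so that the paths have enough room.

\begin{lemma}\label{lem:heavy}
Let $d=1+\log(\lambda/\log s)$ and suppose that $n>5\lambda^2(d+2)$. Then
there is an $a$ such that $|z|\ge2h_Q$ for every $R_Q$ occurring in $\pi$ and
every $z\in W_Q(a)$.
\end{lemma}
\begin{proof}
Let $C=2^{4\lambda^2}$. The number of sets of at most $h_Q$ atoms from $y$ is
at most $(m+1)^{h_Q}\le t_Q^{2h_Q}\le C$.

If $t_Q<s$, then $P_s$ does not occur in $Q$, and induction on $t_Q$ shows
that $W_Q(a)$ is empty. For $t_Q\ge s$ let
$e_Q=1+\log(\log t_Q/\log s)$, so that $1\le e_Q\le d$. We claim that each
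point $z$ lies in $W_Q(a)$ for at most $(SC)^{e_Q}$ values of $a$.

We argue by induction on $t_Q$. The intended evaluation at $z$ does not depend
on $a$, and it involves at most $S$ occurrences of new connectives. An
occurrence of $P_s$ receives a critical tuple for at most one $a$. An
occurrence of $R_{Q'}$ can receive one only if $t_{Q'}\ge s$, and then
$e_{Q'}\le e_Q-1$ because $t_Q\ge t_{Q'}^2$. Its tuple $(z',\dots,z')$ is
critical only if one of at most $C$ supersets of $z'$ lies in $W_{Q'}(a)$.
This happens for at most $C(SC)^{e_Q-1}$ values of $a$. Summing over the
occurrences proves the claim.

At most $S$ connectives $R_Q$ occur in $\pi$, and each has at most $C^2$
points with fewer than $2h_Q$ atoms. So the number of values of $a$ that fail
is at most
\[
SC^2(SC)^d\le(SC)^{d+2}\le2^{5\lambda^2(d+2)}<2^n.\qedhere
\]
\end{proof}

Fix such an $a$ and assign it to $x$. Given a set $X_Q$ of points for each
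$R_Q$ occurring in $\pi$, we define $J$ as follows. The connective $P_s$ is
true exactly at $(a,0,\dots,0)$. Each $R_Q$ occurring in $\pi$ is true exactly
when all copies are equal to the same point of $I_Q\cup X_Q$. All other
connectives keep their intended meaning.

\begin{lemma}\label{lem:paths}
For $a$ as in Lemma~\ref{lem:heavy} there are sets $X_Q$ with
$W_Q(a)\subseteq X_Q\subseteq W_Q^{\downarrow}(a)$ and the following property.
If the query $z$ of an $R_Q$-gate under $J$ lies in $X_Q$, then
$z\setminus\{p\}\in X_Q$ for some $p\in z$.
\end{lemma}
\begin{proof}
From each point of $W_Q(a)$ we grow a path of $h_Q$ steps, where a step
removes one atom. We let $X_Q$ be the union of these paths. It suffices to
ensure that no path ends in the query of an $R_Q$-gate. As the queries depend
on the sets $X_Q$, we construct both together.

\emph{The schedule.} Let $g$ be an $R_Q$-gate whose smallest copy has size
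$\mu$. Its \emph{time} $\tau(g)$ is the least power $t_Q^r$ that exceeds
$\mu$. Then
\[
\mu<\tau(g)\le t_Q\,\mu\le|g|\le S ,
\]
so $1\le r\le r_Q$. Every gate $g'$ inside the smallest copy of $g$, whatever
its connective, satisfies $\tau(g')\le|g'|\le\mu<\tau(g)$.

The \emph{answer} of an $R_Q$-gate is the bit that says whether its query lies
in $X_Q$. The value of a formula in $\pi$ under $J$ is determined by $a$ and
the answers of the gates in it. Hence the query of a gate is determined by the
answers of gates with strictly earlier times.

For each $Q$ we perform rounds $r=1,\dots,r_Q$, where round $r$ takes place at
time $t_Q^r$. The rounds for all $Q$ are performed in order of time. In round
$r$ for $Q$ we do three things.
\begin{enumerate}
\item Compute the queries of the $R_Q$-gates with time $t_Q^r$ from the
answers already given. Let $Z_r$ be the set of queries of $R_Q$-gates computed
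so far, with $Z_0=\emptyset$.
\item Extend each path for $Q$ by $2\lambda$ steps, avoiding $Z_{r-1}$.
\item Answer each query of this round according to whether it now lies on a
path.
\end{enumerate}
Paths only grow, and they never again enter a point that has been answered. So
all answers agree with the final sets $X_Q$, and the computed queries are the
true queries under $J$. It remains to show that the second step can be carried
out so that every path ends outside $Z_{r_Q}$.

\emph{Extending the paths.} Fix $Q$ and one of its paths, and let
$\eta=2^{-\lambda}$. Note that $r_Q\eta\le\lambda2^{-\lambda}<1$. A
\emph{random descent} from a point removes its atoms one at a time in
uniformly random order. The starting point counts as part of the descent.

\textbf{Induction Hypothesis} (on $r$): After round $r$, a random descent of
$h_Q-2\lambda r$ steps from the end of the path meets $Z_r$ with probability
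at most $r\eta$.

\textbf{Base Case} ($r=0$): The set $Z_0$ is empty.

\textbf{Inductive Step:} Let $u_0$ be the end of the path before round $r$,
and let $u_0,\dots,u_H$ be a random descent with $H=h_Q-2\lambda(r-1)$. By
Lemma~\ref{lem:heavy}, $|u_0|\ge2h_Q-2\lambda(r-1)\ge2H$. For
$2\lambda\le j\le H$, the point $u_j$ is therefore uniformly distributed over
$\binom{|u_0|}{j}\ge2^j\ge2^{2\lambda}$ points. A given point can equal $u_j$
for only one $j$, and $|Z_r|\le S$. So $u_{2\lambda},\dots,u_H$ meets $Z_r$
with probability at most $S2^{-2\lambda}\le\eta$.

Let $E$ be the event that $u_0,\dots,u_{2\lambda}$ meets $Z_{r-1}$ or that
$u_{2\lambda},\dots,u_H$ meets $Z_r$. By the induction hypothesis,
$\Pr[E]\le(r-1)\eta+\eta=r\eta$. Fix an outcome of the first $2\lambda$ steps
for which the conditional probability of $E$ is at most $r\eta$. Since
$r\eta<1$, these steps avoid $Z_{r-1}$. We append them to the path. The
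remaining steps form a random descent from $u_{2\lambda}$, so the hypothesis
holds for $r$.

For $r=r_Q$ the descent consists only of the end of the path. It meets
$Z_{r_Q}$ with probability less than $1$, so this point lies outside
$Z_{r_Q}$.
\end{proof}

\begin{lemma}\label{lem:lower}
We have $n\le5\lambda^2\bigl(3+\log(\lambda/\log s)\bigr)$.
\end{lemma}
\begin{proof}
Otherwise take $a$ and $J$ from Lemmas~\ref{lem:heavy} and~\ref{lem:paths}.
They make $\phi_{n,s}$ true. Moreover $J$ differs from the intended
interpretation only at critical tuples, so $(\ast)$ applies. Consider an
instance in $\pi$ of an axiom (\ref{eq:ax}), and let $z$ be the value under
$J$ of the formulae substituted for $y$. We show that the instance is true.

\emph{Case 1.} The axiom is $\gamma\vdash D_Q$. If $z\in W_Q(a)$, then
$z\in X_Q$ and the succedent is true. Otherwise $\gamma$ has its intended
value at $z$. If this value is true, then $z\in I_Q$, and again the succedent
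is true.

\emph{Case 2.} The axiom is $D_Q\vdash\gamma\wedge\delta,\partial_yD_Q$. The
antecedent of the instance is an $R_Q$-gate with query $z$. Suppose that it is
true. If $z\in X_Q$, then $\partial_yD_Q$ holds at $z$ by
Lemma~\ref{lem:paths}. Otherwise $z\in I_Q$ and $z\notin W_Q(a)$. As the axiom
is valid under the intended interpretation, either $\gamma\wedge\delta$ has
intended value true at $z$, or $z\setminus\{p\}\in I_Q$ for some $p\in z$. In
the first case $\gamma\wedge\delta$ is true under $J$ by $(\ast)$. In the
second, $\partial_yD_Q$ is.

So all initial sequents of $\pi$ are true and its last sequent is false, a
contradiction.
\end{proof}

\begin{theorem}\label{thm:oracle2}
There is an oracle relative to which the following hold.
\begin{enumerate}
\item[(a)] \MLK{} is polynomially bounded, and all unsatisfiable formulae have
polynomial-size refutations in \LKb{} and \EF. In particular, \MLK{} and
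\LKb{} simulate \EF.
\item[(b)] Some unsatisfiable formulae of size $n+1$ need \LK-refutations of
size $2^{\Omega(\sqrt{n/\log n})}$.
\item[(c)] There is no bound $s_{\LK}(\phi)\le2^{o(\sqrt n)}|\phi|^{O(1)}$ for
unsatisfiable formulae $\phi$ with $n$ atoms.
\end{enumerate}
Hence neither part of Theorem~\ref{thm:sqrt} holds relative to all oracles
with $o(\sqrt n)$ in place of $O(\sqrt n)$.
\end{theorem}
\begin{proof}
We use the oracle of Definition~\ref{def:oracle}. Item (a) follows from
Lemma~\ref{lem:upper}, Theorem~\ref{thm:equiv} and Lemma~\ref{lem:EF}(a).

For (b), apply Lemma~\ref{lem:lower} to $\phi_{n,n}$. Either $\lambda\ge n$,
or $n\le5\lambda^2(3+\log n)$.

For (c), suppose that $s_{\LK}(\phi)\le2^{o(\sqrt n)}|\phi|^c$ with $c\ge1$.
Fix $\epsilon>0$ and let $s=\lceil2^{\epsilon\sqrt n}\rceil$. For large $n$ we
have $s\ge n$, and $\phi_{n,s}$ has a refutation with
$\lambda\le(c+1)\epsilon\sqrt n\le(c+1)\log s$. Lemma~\ref{lem:lower} gives
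\[
1\le5(c+1)^2\epsilon^2\bigl(3+\log(c+1)\bigr),
\]
which is false for small $\epsilon$.
\end{proof}

\section{Conclusion}

On classical refutations, the non-monotonic rules of \MLK{} are worth exactly
the substitution of $\bot$. They give the power of \EF{} when a formula
supplies enough true atoms. On block encodings with $k$ blocks they save at
most a factor $2^k$ over \LK, up to a polynomial. Thus \MLK{} is tied to \LK,
as Beyersdorff and Chew asked, but with a loss of $2^{O(\sqrt n)}$ that no
relativising argument can reduce to $2^{o(\sqrt n)}$.

Two problems remain. Our negative answer to the question whether
$\bot$-substitution simulates \EF{} needs either an oracle or the assumption
of Theorem~\ref{thm:strict}. Can it be derived from the weaker assumption that
\LK{} does not simulate \EF? By Theorem~\ref{thm:oracle2} this would take a
non-relativising proof. Secondly, for formulae of linear size our relativised
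bounds differ by a factor $\sqrt{\log n}$ in the exponent, and we do not know
which of them is tight.

\end{document}
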